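# Minimax Estimation of Shared Singular Subspaces across Multiple Noisy Matrices with Arbitrary Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy matrices measured on the same rows often have some singular vectors in common and others of their own. Existing minimax theory for partial sharing relies on eigen-gaps in the stacked matrix, or on each signal being recoverable from its own matrix. We remove both requirements. Suppose that distinct singular vectors are orthogonal, the noise is Gaussian, and each signal has rank at most half its number of columns. We determine the minimax Frobenius risk for every configuration of singular values and every pattern of sharing, up to a constant depending only on the number of matrices. The risk is the value of a minimum cut whose edge weights are inverse squared joint eigen-gaps. The result also gives the exact order of the loss caused by stacking. Noisy matrices have no joint singular value decomposition, so the upper bound needs a new estimator, which we build from resolvents of a linear pencil. Under a signal condition with a logarithmic margin, a polynomial-time algorithm attains the same rate, with no logarithmic loss, without knowing the ranks, the singular values, or which vectors are shared.

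## I. Introduction

How well a singular subspace can be recovered from noisy data depends on how its singular values sit among the others. For one matrix, Wedin's theorem [1] expresses this through a single gap, and Cai and Zhang [2] found the minimax rate in terms of the smallest nonzero singular value. Wahl [3] proved lower bounds for principal subspaces that involve the whole spectrum, through an optimization over doubly substochastic matrices.

With several matrices, one must also separate shared from unshared variation, as in JIVE [4] and AJIVE [5]. For complete sharing, Baharav et al. [6] derive optimal weights for stacking in the proportional limit, and Agterberg [7] gives statistical and computational limits for symmetric matrices. For partial sharing, Yang and Ma [8] and Li and Lyu [9] analyze AJIVE. Song, Yang and Ma [10] obtain minimax rates for two matrices whose unshared subspaces need not be orthogonal. They require all nonzero singular values of each matrix to exceed its own recovery threshold, and they leave open what a weaker matrix can contribute. For common eigenvectors in fixed dimension, first-order asymptotics go back to Flury [11] and Cardoso [12].

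Our starting point is the work of Ma and Ma [13] on Stack-SVD, the SVD of the concatenated matrix. Under complete sharing, they prove it optimal when the dimensions are comparable or the signal is strong. Under partial sharing, their optimality theorem assumes a bounded number of shared vectors and a relative gap wherever shared and unshared vectors alternate in the stacked spectrum. It also assumes that the positions of the shared vectors are known. Their algorithm for finding these positions needs strong signals in each matrix. They ask for the minimax rates under unequal dimensions, and for adaptive estimators free of such signal constraints. Behind these questions is a more basic one: *given all the singular values of all the matrices, how well can the shared subspace be estimated?*

We answer this question in the model
$$
Y_i=X_i+Z_i\in\mathbb R^{n\times p_i},\qquad X_i=\sum_{j=1}^n\sigma_{ij}\,u_jv_{ij}^T,\qquad i=1,\dots,k. \tag{1}
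$$
The noise entries are independent $N(0,1)$. The vectors $u_1,\dots,u_n$ form an orthonormal basis, and $\sigma_{ij}\ge0$. For each $i$, the vectors $v_{ij}$ with $\sigma_{ij}>0$ are orthonormal. Equivalently, the matrices $X_iX_i^T$ commute.

We call $\sigma_j=(\sigma_{1j},\dots,\sigma_{kj})$ the *profile* of $u_j$. Its support lists the matrices that share $u_j$. Thus (1) contains the fully shared model of [13] and its partially shared model with orthogonal unshared subspaces. It also allows a vector to be shared by any subset of the matrices.

The main difficulty appears when $k\ge2$. The matrices $Y_iY_i^T$ do not commute, so there are no empirical joint singular vectors to analyze. Moreover, a shared vector can be estimable even though neither an individual matrix nor the stacked matrix identifies it (Section II-C).

The paper makes the following contributions.

- We determine the minimax risk for the span of any subset of the $u_j$, for every array of singular values. There is no gap, signal-strength or condition-number assumption. The dimensions may be of different orders, and the ranks may be proportional to them.
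- We determine the best risk attainable from the stacked Gram matrix, and hence when stacking loses more than a constant factor.
- We give an adaptive algorithm with the optimal rate. It allows a matrix to be far below its own recovery threshold, and it allows unshared vectors that cannot be estimated at all.

Section II states the minimax results. Section III constructs the estimator, Section IV makes it adaptive, and Section V discusses limitations. All proofs are in the Appendix.

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a random vector, $\|x\|_{L^2}=(\mathbb E|x|^2)^{1/2}$. The transpose is $A^T$, the conjugate transpose is $A^*$, and $\mathbf i=\sqrt{-1}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $k$. Numbered constants keep their values.

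For $J\subset[n]$, let $P_J=\sum_{j\in J}u_ju_j^T$. For projectors of equal rank, $\|\hat P-P_J\|_F^2$ is twice the squared Frobenius $\sin\Theta$ distance.

## II. Rate-Optimal Estimation for Every Pattern of Sharing

### A. Minimax upper and lower bounds

Fix the array $\sigma=(\sigma_{ij})$. Let $\mathscr F_\sigma$ consist of all choices of the vectors $u_j,v_{ij}$ in (1), and put
$$
\mathcal R(\sigma,J)=\inf_{\hat P}\ \sup_{\mathscr F_\sigma}\ \mathbb E\|\hat P-P_J\|_F^2 .
$$
Define the *joint eigen-gap* of two profiles by
$$
g^2(s,s')=\sum_{i=1}^k\frac{(s_i^2-s_i'^2)^2}{s_i^2+s_i'^2+p_i},\qquad g_{jl}=g(\sigma_j,\sigma_l).
$$
With the convention $1/0=\infty$, let
$$
\Phi(\sigma,J)=\min_{A\subset[n]}\Big\{|A|+\sum_{j\in J\setminus A}\ \sum_{l\in J^c\setminus A}\frac1{g_{jl}^2}\Big\}. \tag{2}
$$

**Theorem II.1.** *For all $n,p_1,\dots,p_k$, all $\sigma$ and all $J\subset[n]$,*
$$
\mathcal R(\sigma,J)\le C\,\Phi(\sigma,J),
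$$
*where $C$ depends only on $k$. The estimator may be taken to be a projector of rank $|J|$. If $\operatorname{rank}(X_i)\le p_i/2$ for every $i$, then also*
$$
\mathcal R(\sigma,J)\ge\tfrac13\,\Phi(\sigma,J).
$$

In (2), each pair of vectors on opposite sides of $J$ costs $g_{jl}^{-2}$, and any vector may instead be given up at unit cost. Gaps within $J$, or within its complement, play no role. The rank condition holds automatically when $p_i\ge2n$.

Call an array $(x_{jl})_{j\in J,\,l\notin J}$ a *flow* if $0\le x_{jl}\le g_{jl}^{-2}$ and all its row and column sums are at most one. By the max-flow min-cut theorem,
$$
\Phi(\sigma,J)=\max_{\text{flows }x}\ \sum_{j,l}x_{jl}. \tag{3}
$$
Expressions of this form were introduced by Wahl [3], as lower bounds for one symmetric matrix or one covariance matrix. Our lower bound follows his equivariant Cramér–Rao approach. The main part of Theorem II.1 is the upper bound for several matrices.

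### B. Two special cases of sharing

Under complete sharing, Theorem II.1 gives the rate for arbitrary dimensions.

**Corollary II.2.** *Suppose $\sigma_j=0$ for $j>r$, where $r\le n/2$ and $r\le\min_ip_i/2$. Then*
$$
\mathcal R(\sigma,[r])\asymp\sum_{j=1}^r\Big\{1\wedge n\Big(\sum_{i=1}^k\frac{\sigma_{ij}^4}{\sigma_{ij}^2+p_i}\Big)^{-1}\Big\}.
$$

For partial sharing, let $k\ge2$ and consider the following class $\mathscr H$ of arrays. The vectors indexed by $J=[r]$ are shared, with $\sigma_{ij}\ge\gamma_i>0$. Matrix $i$ has $r_i$ further singular vectors that belong to no other matrix, with *arbitrary* positive singular values. All remaining profiles are zero. Assume $r+\sum_ir_i\le n/2$ and $r+r_i\le p_i/2$, and write
$$
\lambda_i=\frac{\gamma_i^4}{\gamma_i^2+p_i},\qquad\lambda=\sum_{i=1}^k\lambda_i .
$$

**Corollary II.3.** *Under these assumptions,*
$$
\sup_{\sigma\in\mathscr H}\mathcal R(\sigma,J)\asymp\Big(\frac{rn}{\lambda}\wedge r\Big)+\sum_{i=1}^k\Big(\frac{r\,r_i}{\lambda-\lambda_i}\wedge r\wedge r_i\Big).
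$$

The first term is the cost of locating the shared subspace in $\mathbb R^n$. The $i$-th summand is the cost of using the other matrices to exclude the unshared vectors of $X_i$. It involves $r_i$ in place of $n$, which is why a weak matrix can be decisive. When the $\lambda_i$ are comparable, the first term dominates, whatever the stacked eigen-gaps are.

### C. Comparison with Stack-SVD and individual estimators

Stack-SVD, with any choice of index set, is a function of $\sum_iY_iY_i^T$. Let $\mathcal R^{\rm st}(\sigma,J)$ be the minimax risk over all estimators based on this matrix alone. Put $\bar\sigma_j^2=\sum_i\sigma_{ij}^2$, and define $\Phi^{\rm st}$ by (2) with $g_{jl}^2$ replaced by
$$
\frac{(\bar\sigma_j^2-\bar\sigma_l^2)^2}{\bar\sigma_j^2+\bar\sigma_l^2+\sum_ip_i}.
$$

**Corollary II.4.** *If $\operatorname{rank}(X_i)\le p_i/2$ for every $i$, then $\mathcal R^{\rm st}(\sigma,J)\asymp\Phi^{\rm st}(\sigma,J)$. In particular, some estimator based on the stacked Gram matrix is rate-optimal if and only if $\Phi^{\rm st}(\sigma,J)\asymp\Phi(\sigma,J)$.*

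The need for stacked eigen-gaps discussed in [13] is therefore a property of stacking.

For example, take $k=2$, $p_1=p_2=n$, and one shared vector with $\gamma_1^2=n^{5/4}$ and $\gamma_2^2=n^{3/4}$. Give $X_1$ a further $\lceil n^{1/4}\rceil$ unshared vectors with singular value $\gamma_1$. The minimax risk is of order $n^{-1/4}$. By Theorem II.1 and Corollary II.4, it is of order one for estimators that use only $Y_1$, only $Y_2$, or only the stacked Gram matrix. The signal space of $X_2$ cannot be estimated from $Y_2$, so the guarantees in [8]–[10] do not apply.

### D. Technical tool for the minimax lower bound

The joint eigen-gap controls the Fisher information once the right singular vectors are integrated out.

**Proposition 1.** *Consider one matrix in (1), with $p$ columns, singular values $\sigma_1,\dots,\sigma_n$ and rank $q<p$. Let its right singular vectors form a uniformly random orthonormal frame. The Fisher information in $Y$ for the angle of a rotation of $(u_j,u_l)$ is at most*
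$$
\frac{(\sigma_j^2-\sigma_l^2)^2}{\sigma_j^2+\sigma_l^2+p-q}.
$$

## III. Construction of the Estimator

We first build filters that retain a constant fraction of the vectors near a given profile and pass very little of the others. We then combine independent rounds of filters so that the part not yet retained decays geometrically.

### A. Independent complex copies

We split the data by adding noise, as in data fission [14]. Let $Y=(Y_1\cdots Y_k)$ and $X=(X_1\cdots X_k)$. Let $\mathcal B$ be a matrix of independent standard Brownian bridges on $[0,1]$, independent of $Y$. Then $h\mapsto hY+\mathcal B(h)$ is a Brownian motion with drift $X$.

Divide its increment over an interval of length $h$ by $h$, and add $\mathbf ih^{-1/2}$ times a fresh standard Gaussian matrix. The result is $X$ plus independent circular complex Gaussian entries of variance $2/h$. We call it a *copy of level $L$* if this variance is $c_0L$. The small constant $c_0$ is fixed in the proof of Proposition 2.

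Disjoint intervals give independent copies at any levels whose reciprocals sum to at most $c_0/2$. Put
$$
L_t=8(k+1)t^2/c_0,\qquad t=1,2,\dots
$$
Taking $k+1$ copies at every level $L_t$ uses less than half of this allowance.

### B. Local filters

For $L\ge1$ and $s\in[0,\infty)^k$, let $b_i(s)=(s_i^2+Lp_i)^{1/2}$ and $d_L(s,s')=|b(s)-b(s')|$. Since $b_i(s)-b_i(s')=(s_i^2-s_i'^2)/(b_i(s)+b_i(s'))$, the metric $d_L$ decreases in $L$, and
$$
\frac{g^2(s,s')}{4L}\le d_L^2(s,s')\le g^2(s,s'). \tag{4}
$$
A profile $s$ and a radius $\rho$ are called *$L$-admissible* if
$$
\rho^2\ge L\qquad\text{and}\qquad\sum_{l=1}^n\big(d_L(s,\sigma_l)+\rho\big)^{-2}\le\frac1L .
$$
Admissibility is preserved when $\rho$ increases or $L$ decreases.

Fix real symmetric $2^k\times2^k$ matrices $\Gamma_1,\dots,\Gamma_k$ that anticommute and satisfy $\Gamma_i^2=I$. Given $(s,\rho)$, write $b_i=b_i(s)$ and
$$
\mathcal W=\{i:b_i>\rho\},\qquad\rho^+=\min_{i\in\mathcal W}b_i\quad(\min\emptyset=\infty).
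$$
For a copy $(\tilde Y_i)$, define a linear map $\mathcal T$ on the variables $u\in\mathbb C^n\otimes\mathbb C^{2^k}$ and $v_i\in\mathbb C^{p_i}\otimes\mathbb C^{2^k}$, $i\in\mathcal W$. Its output has the components
$$
\sum_{i\in\mathcal W}\Big(\tilde Y_iv_i-\frac{s_i^2}{b_i}\Gamma_iu\Big),\qquad
\big(\tilde Y_i^Tu-b_i\Gamma_iv_i\big)_{i\in\mathcal W},\qquad
\big(\tilde Y_i^Tu\big)_{i\notin\mathcal W}. \tag{5}
$$
Here $\tilde Y_i$ acts on the first tensor factor and $\Gamma_i$ on the second.

Eliminating the $v_i$ produces $\sum_{i\in\mathcal W} b_i^{-1}(\tilde Y_i\tilde Y_i^T-s_i^2I)\otimes\Gamma_i$. Anticommutation makes the gaps of different matrices add in squares, as in the Clifford pseudospectrum [15]. Because (5) involves no complex conjugation, circular noise causes no systematic shift of the spectrum. A related benefit of asymmetry is used in [16].

For a matrix $A$, let $H(A)=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}$. Start from $\rho_0=\rho$ and set $\rho_{m+1}=\rho_m^+$ until $\rho_{m_*+1}=\infty$, so that $m_*\le k$. Build $\mathcal T_m$ at $(s,\rho_m)$ from independent copies of level $L$. Let $E$ be the isometry that sends $x\in\mathbb C^n$ to $x\otimes\chi$ in the $u$-coordinate of the second block, for a fixed unit vector $\chi$. Define
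$$
G_m=\big(H(\mathcal T_m)-\mathbf i\rho_m\big)^{-1},\qquad F_m=\rho_m^2E^*G_mG_m^*E,
$$
$$
F(s,\rho)=F_{m_*}\cdots F_0,\qquad B(s,\rho)=\big(F_{m_*}\cdots F_{m+1}E^*G_m\big)_{0\le m\le m_*},
$$
where the blocks of $B$ are placed side by side.

**Proposition 2.** *Let $(s,\rho)$ be $L$-admissible, and put $w_l=(d_L(s,\sigma_l)+\rho)^{-2}$. Then $F=F(s,\rho)$ and $B=B(s,\rho)$ have the following properties for every $l$.*

*(a) $\|F\|\le1$ and $\mathbb E|u_l^TF|^2\le C\rho^2w_l$. Also $\mathbb EF=\sum_l\phi_lu_lu_l^T$, where $0\le\phi_l\le C\rho^2w_l$, and $\phi_l\ge c_1$ if $d_L(s,\sigma_l)\le\rho$.*

*(b) If $A$ is independent of $F$, then*
$$
\mathbb E|u_l^TFA|^2\le\phi_l^2\,\mathbb E|u_l^TA|^2+CLw_l\,\mathbb E\|A\|_F^2 .
$$

*(c) $\mathbb E|u_l^TB|^2\le Cw_l$. There is a deterministic vector $z_l$ with*
$$
|z_l|^2\le Cw_l,\qquad\|Bz_l\|_{L^2}\le Cw_l,\qquad\operatorname{Re}\mathbb E\,u_l^TBz_l\ge cw_l .
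$$

*(d) For each $O=\sum_l\pm u_lu_l^T$, there is a law-preserving transformation of the copies that sends $F$ to $OFO$ and $BB^*$ to $OBB^*O$, simultaneously for all $(s,\rho)$.*

By (a), we can fix $C_1\ge1$ such that $\phi_l<3c_1/8$ whenever $d_L(s,\sigma_l)>C_1\rho$.

### C. Combining the filters

Let $B_1,\dots,B_T$ be independent random matrices with $n$ rows. Suppose $B_t$ is divided into column blocks $B_{t\pi}$ with deterministic labels $f_{t\pi}\in\{0,1\}$. Put $R_t=(I+B_tB_t^*)^{-1}$ and
$$
\tilde P=\sum_{t=1}^T\Big(\sum_\pi f_{t\pi}B_{t\pi}B_{t\pi}^*\Big)R_tR_{t-1}\cdots R_1. \tag{6}
$$
Shrinking a residual with fresh data in each round is in the spirit of the golfing scheme [17]. We say that $l$ is *opposite* to a block if $\mathbf 1\{l\in J\}$ differs from the label of the block.

**Proposition 3.** *Suppose each $\mathbb ER_t$ is diagonal in the basis $(u_l)$. Suppose that for all $t$ and $l$ there is a deterministic $z$ with*
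$$
|z|\le C',\qquad\|B_tz\|_{L^2}\le C',\qquad\operatorname{Re}\mathbb E\,u_l^TB_tz\ge c'>0 .
$$
*Let $\theta=1-c'^2/(2C'^2)$ and $\ell_t=\sum_\pi\sum_{l\text{ opposite to }\pi}\mathbb E|u_l^TB_{t\pi}|^2$. Then*
$$
\big(\mathbb E\|\tilde P-P_J\|_F^2\big)^{1/2}\le\sum_{t=1}^T\theta^{(t-1)/2}\ell_t^{1/2}+(n\theta^T)^{1/2}.
$$

Blocks within a round may be dependent, and only first and second moments are required. This is what keeps logarithms out of the rate.

## IV. Tracing Shared Singular Vectors without an Oracle

The estimator behind Theorem II.1 uses $\sigma$ and $J$. We now dispense with both. Fix a nonempty $\mathbb S\subset[k]$ and let
$$
J=\{j:\sigma_{ij}>0\text{ for all }i\in\mathbb S\}.
$$
Then $P_J$ projects onto the intersection of the column spaces of the $X_i$, $i\in\mathbb S$. Apart from the data and $\mathbb S$, the only input is a crude bound $N\ge\max(3,n,\|X_1\|,\dots,\|X_k\|)$. Set
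$$
T=\lceil C_2\log N\rceil,\qquad L=C_3\log^2N,\qquad\kappa=\frac{c_3}{L\log N}.
$$
We choose $C_2$ large, then $C_3$ large, then $c_3$ small. In particular $L\ge L_T$, and all the copies used below are available. We identify a profile $s$ with the point $b(s)$ of the orthant $\prod_i[\sqrt{Lp_i},\infty)$, so that $d_L$ is Euclidean distance.

**Algorithm 1 (Estimating the shared subspace).**

1. Define $\Pi(s,\rho)$ by averaging $T$ independent filters $F(s,\rho)$ of level $L$, and projecting onto the left singular vectors of the average with singular values at least $c_1/2$. Prepare independent versions $\Pi_0,\dots,\Pi_T$ of this family.
2. Start with the cube of side $N/\sqrt\kappa$ at the corner of the orthant, and call it *light*. Examine the $2^k$ dyadic children of every light cube. A child $Q$, with center $s_Q$ and diameter $\rho_Q$, is discarded if $\Pi_0(s_Q,\rho_Q)=0$. It is *heavy* if this projector has rank greater than $\kappa\rho_Q^2$. Otherwise it is light.
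3. Go through the heavy cubes in decreasing order of size. Select $Q$ if the closed ball $\mathcal D_Q$ with center $s_Q$ and radius $C_1\rho_Q$ is disjoint from those already selected. Put $\bar\rho_Q=3C_1\rho_Q$.
4. Let $\Delta(s)$ be the $d_L$-distance from $s$ to $\{s':s'_i=0\text{ for some }i\in\mathbb S\}$. Give a selected cube the label $f_Q=\mathbf 1\{\Delta(s_Q)>\bar\rho_Q\}$.
5. For $t\le T$ and each selected $Q$, set $B_{tQ}=F(s_Q,2\sqrt L\,\bar\rho_Q)\,\Pi_t(s_Q,\bar\rho_Q)$, where $F$ is built at level $L_t$ from fresh copies.
6. Return a real orthogonal projector $\hat P$ nearest to (6) in Frobenius norm.

For $j\in J$, let $g_j^2=\min_{i\in\mathbb S}\sigma_{ij}^4/(\sigma_{ij}^2+p_i)$. This is the squared joint gap between $\sigma_j$ and the nearest profile that would make $u_j$ unshared.

**Theorem IV.1.** *There is a constant $c_2>0$, depending only on $k$, such that if*
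$$
\sum_{l=1}^n\frac1{g_{jl}^2+g_j^2}\le\frac{c_2}{\log^{10}N}\qquad\text{for all }j\in J, \tag{7}
$$
*then $\Phi(\sigma,J)=\sum_{j\in J,\,l\notin J}g_{jl}^{-2}$, and Algorithm 1 satisfies*
$$
\mathbb E\|\hat P-P_J\|_F^2\le C\,\Phi(\sigma,J)+N^{-10}.
$$

For fixed $k$, the running time is polynomial in $N$ and $\sum_ip_i$. Condition (7) requires no separation among the shared vectors or among the unshared ones. It places no lower bound on the unshared singular values.

**Corollary IV.2.** *In the setting of Corollary II.3, let $\gamma_i\le N$ and*
$$
\Psi=\frac n\lambda+\sum_{i=1}^k\frac{r_i}{\lambda-\lambda_i}.
$$
*Suppose $\Psi+r/\min_i\lambda_i\le c_2/\log^{10}N$. Then the minimax risk over the union of the classes $\mathscr F_\sigma$, with $\sigma\in\mathscr H$ and $\max\sigma_{ij}\le N$, is of order $r\Psi$. Algorithm 1 with $\mathbb S=[k]$ attains it.*

This applies, in particular, to the example of Section II-C.

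## V. Discussion

For a fixed number of matrices following (1), the minimax risk is determined by the pairwise joint eigen-gaps. Several restrictions remain. Our upper-bound constant grows with $k$, while the lower-bound constant does not, and we do not know whether a universal constant is possible. The data splitting uses Gaussian noise of known variance. The constants are not tuned for practical use.

We do not claim that (7) is the weakest condition for adaptation. Some condition on $g_j$ is unavoidable, since a vanishingly small singular value cannot be distinguished from zero.

Finally, we assume that distinct singular vectors are orthogonal. The second-order term found in [10] for nearly aligned unshared subspaces suggests that pairwise gaps will not suffice without this assumption.

## Appendix: Proof of Theoretical Results

### A. Proof of theorems and corollaries

**Proof of Theorem II.1.** If $J$ is empty or equals $[n]$, both sides vanish. Otherwise $\Phi=\Phi(\sigma,J)>0$.

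*Upper bound.* Fix a round $t$, and write $L=L_t$ and $\delta_{jl}=d_L(\sigma_j,\sigma_l)$. Define $\eta_j>0$ by
$$
\sum_{l=1}^nw_{jl}=\frac1L,\qquad w_{jl}=(\delta_{jl}+\eta_j)^{-2}.
$$
The sum decreases from $\infty$ to $0$ in $\eta_j$, so the solution exists and is unique. The term $l=j$ gives $\eta_j^2\ge L$. Hence $(\sigma_j,\eta_j)$ is $L$-admissible.

For every $m$ we have $\delta_{lm}+(\delta_{jl}+\eta_j)\ge\delta_{jm}+\eta_j$, so $\eta_l\le\eta_j+\delta_{jl}$. Therefore $w_{jl}\le4w_{lj}$ for all $j,l$, and
$$
\frac1{4L}\le\sum_{j=1}^nw_{jl}\le\frac4L. \tag{8}
$$

Take the blocks $B_{tj}=\sqrt L\,B(\sigma_j,\eta_j)$, $j\in[n]$, with labels $\mathbf 1\{j\in J\}$. All of them are built from the same $k+1$ copies of level $L_t$. By Proposition 2(d), $\mathbb ER_t$ commutes with every $\sum_l\pm u_lu_l^T$, so it is diagonal.

Fix $l$. Let $z_{jl}$ be the vector of Proposition 2(c) for block $j$, and put $z=(\sqrt L\,z_{jl})_{j\in[n]}$. By (8) and Minkowski's inequality,
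$$
|z|^2\le C,\qquad\|B_tz\|_{L^2}\le CL\sum_jw_{jl}\le C,\qquad\operatorname{Re}\mathbb E\,u_l^TB_tz\ge cL\sum_jw_{jl}\ge c .
$$
Thus Proposition 3 applies, with $\theta<1$ depending only on $k$.

By (4) and (8), the array $(w_{jl}/(4L))_{j\in J,\,l\notin J}$ is a flow. Proposition 2(c) and (3) give
$$
\ell_t\le CL\sum_{j\in J,\,l\notin J}(w_{jl}+w_{lj})\le CL^2\Phi\le Ct^4\Phi .
$$
Choose $T$ with $n\theta^T\le\Phi$. Since $\sum_tt^2\theta^{(t-1)/2}\le C$, we obtain $\mathbb E\|\tilde P-P_J\|_F^2\le C\Phi$. Passing to a nearest real orthogonal projector of rank $|J|$ at most doubles the Frobenius error.

*Lower bound.* Give $U=(u_1\cdots u_n)$ the Haar prior, and give the right singular frames independent uniform priors. The posterior mean $\bar P(Y)$ of $P_J$ is bounded and symmetric. It satisfies $\bar P(OY)=O\bar P(Y)O^T$ for orthogonal $O$. The Bayes risk therefore equals the risk of $\bar P$ conditional on $U=I$.

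Given $U=I$, the law of $Y$ is invariant under sign changes of rows. Hence $\mathbb E\bar P=\operatorname{diag}(\mu_1,\dots,\mu_n)$ for some numbers $\mu_j$. Given $U=O$, the mean is $O\operatorname{diag}(\mu)O^T$. Along a rotation of the $(j,l)$ plane, the $(j,l)$ entry of this mean has derivative $\pm(\mu_j-\mu_l)$ at angle zero.

The matrices $Y_i$ are independent given $U$. By Proposition 1 and the rank condition, the Fisher information for this angle is at most $2g_{jl}^2$. The Cramér–Rao inequality gives
$$
(\mu_j-\mu_l)^2\le2g_{jl}^2\,\mathbb E\bar P_{jl}^2 .
$$
Keep the diagonal entries and both off-diagonal blocks of $\bar P-P_J$. For every flow $x$, we get
$$
\begin{aligned}
\mathcal R(\sigma,J)&\ge\sum_{j\in J}(1-\mu_j)^2+\sum_{l\notin J}\mu_l^2+2\sum_{j\in J,\,l\notin J}\mathbb E\bar P_{jl}^2\\
&\ge\sum_{j\in J,\,l\notin J}x_{jl}\big\{(1-\mu_j)^2+\mu_l^2+(\mu_j-\mu_l)^2\big\}\ \ge\ \frac13\sum_{j,l}x_{jl}.
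\end{aligned}
$$
The last step holds because the three numbers being squared sum to one. Now apply (3). ∎

**Proof of Corollaries II.2 and II.3.** In Corollary II.2, $g_{jl}^2=\sum_i\sigma_{ij}^4/(\sigma_{ij}^2+p_i)$ for all $j\le r<l$. Since $r\le n-r$, the array $x_{jl}=g_{jl}^{-2}\wedge(n-r)^{-1}$ is a flow. It maximizes every row sum, which proves the claim.

In Corollary II.3, divide $J^c$ into the zero profiles and the $k$ unshared groups. There are at least $n/2$ zero profiles. We have $g_{jl}^2\ge\lambda$ on the zero group, and $g_{jl}^2\ge\lambda-\lambda_i$ on the $i$-th unshared group. Equality holds throughout when all nonzero singular values of each $X_i$ equal $\gamma_i$.

The maximal flow from $J$ to a group of size $m$ with common capacity $a$ is $rma\wedge r\wedge m$. The total maximal flow lies between the largest of the $k+1$ group values and their sum. Theorem II.1 completes the proof. ∎

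**Proof of Corollary II.4.** The law of $YY^T$ depends on $X$ only through $XX^T=\sum_j\bar\sigma_j^2u_ju_j^T$. It is therefore the same as in the one-matrix model with singular values $\bar\sigma_j$ and $\sum_ip_i$ columns.

From $YY^T$ one can simulate $YO$, with $O$ an independent Haar matrix. Its law is a mixture of laws in the one-matrix model with the same $U$. Hence $\mathcal R^{\rm st}$ equals the minimax risk in that model. Since $\operatorname{rank}(X)\le\sum_ip_i/2$, Theorem II.1 applies. ∎

**Proof of Theorem IV.1.** Let $m(s,\rho)=\#\{l:d_L(s,\sigma_l)\le\rho\}$.

*Step 1: the projectors.* Let $(s,\rho)$ be $L$-admissible, and let $\bar F$ be the average that defines $\Pi=\Pi(s,\rho)$. It is an average of $T$ independent $n\times n$ contractions. The matrix Bernstein inequality [18, Theorem 1.6] therefore gives
$$
\mathbb P(\|\bar F-\mathbb EF\|>x)\le2n\,e^{-Tx^2/10},\qquad0<x\le1 .
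$$
By the choice of $C_2$, we have $\|\bar F-\mathbb EF\|\le c_1/8$ outside an event whose probability is at most any prescribed power of $1/N$. In that case,
$$
m(s,\rho)\le\operatorname{rank}\Pi\le m(s,C_1\rho),\qquad|\Pi u_l|^2\ge c_1^2/2\quad\text{if }d_L(s,\sigma_l)\le\rho. \tag{9}
$$
The rank bounds follow from Weyl's inequality. The last bound follows from $(7c_1/8)^2\le|u_l^T\bar F|^2\le|\Pi u_l|^2+c_1^2/4$.

We always have $\Pi\preceq4c_1^{-2}\bar F\bar F^*$. By Proposition 2(a) and Jensen's inequality,
$$
\mathbb E|\Pi u_l|^2\le C\rho^2/d_L^2(s,\sigma_l). \tag{10}
$$

*Step 2: the cubes.* A light cube has $\kappa\rho_Q^2\ge1$, so an examined cube has $\kappa\rho_Q^2\ge1/4$. There are at most $(CN)^k$ dyadic cubes of such sizes, in at most $C\log N$ generations. With probability at least $1-N^{-12}$, (9) holds for $\Pi_0$ at all of these cubes that are admissible. Condition on a value of $\Pi_0$ in this event.

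We show by induction on the generation that every examined cube $Q$ is admissible and satisfies
$$
m(s_Q,\rho)\le16\kappa\rho^2\qquad\text{for all }\rho\ge\rho_Q. \tag{11}
$$
Every proper ancestor $Q'$ of $Q$ satisfies $m(s_{Q'},\rho_{Q'})\le\kappa\rho_{Q'}^2$. For the initial cube, this holds because $\kappa\rho_{Q'}^2\ge n$. For the others, it follows from lightness, the induction hypothesis and (9).

The ball of radius $\rho_{Q'}/2$ about $s_Q$ lies in the ball of radius $\rho_{Q'}$ about $s_{Q'}$. Rounding $\rho$ up to such a radius gives (11); for larger $\rho$, use $m\le n$. Summing over dyadic shells now yields
$$
\sum_l\big(d_L(s_Q,\sigma_l)+\rho_Q\big)^{-2}\le C\kappa\log N\le1/L
$$
when $c_3$ is small. Also $\rho_Q^2\ge1/(4\kappa)\ge L$. This completes the induction.

By (9), a cube containing a profile is never discarded. Hence every profile lies in a heavy cube. By the greedy selection, it then lies within $\bar\rho_Q$ of $s_Q$ for some selected $Q$.

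Let $m_Q=m(s_Q,C_1\rho_Q)$ be the number of profiles in $\mathcal D_Q$. For selected $Q$ and $t\ge1$, (9) and (11) give
$$
m_Q>\kappa\rho_Q^2,\qquad\mathbb E\operatorname{rank}\Pi_t(s_Q,\bar\rho_Q)\le m(s_Q,C_1\bar\rho_Q)+1\le Cm_Q. \tag{12}
$$

*Step 3: the labels.* Let $Q$ be selected and $j\in J$. By (4), $\Delta^2(\sigma_j)\ge g_j^2/(4L)$. Keep in (7) only the profiles in $\mathcal D_Q$, and use (4) and (12). This gives
$$
d_L(s_Q,\sigma_j)+C_1\rho_Q+\Delta(\sigma_j)\ge\Lambda\rho_Q,\qquad\Lambda^2=\frac{\kappa\log^{10}N}{4Lc_2}.
$$
Since $\kappa/L\asymp\log^{-5}N$, a small $c_2$ ensures that $\Lambda\ge12C_1\sqrt L$ and $\Lambda^4\ge L^3/\kappa$. We claim that
$$
d_L(s_Q,\sigma_l)\ge\Lambda\rho_Q/3\qquad\text{for every }l\text{ opposite to }Q. \tag{13}
$$
If $f_Q=0$, then $\Delta(\sigma_j)\le d_L(s_Q,\sigma_j)+3C_1\rho_Q$ for every $j\in J$, and (13) follows.

If $f_Q=1$, pick $\sigma_j\in\mathcal D_Q$. It has $\Delta(\sigma_j)>0$, so $j\in J$. Hence $\Delta(s_Q)\ge(\Lambda-3C_1)\rho_Q$. Every $l\notin J$ has $\Delta(\sigma_l)=0$, which again gives (13).

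*Step 4: the risk.* We apply Proposition 3. The matrices $\mathbb ER_t$ are diagonal by Proposition 2(d). The filters in step 5 of the algorithm are $L_t$-admissible because $L_t\le L$.

Given $l$, choose a selected $Q$ with $d_L(s_Q,\sigma_l)\le\bar\rho_Q$. By (4), $d_{L_t}(s_Q,\sigma_l)\le2\sqrt L\,\bar\rho_Q$. Let $z$ equal $u_l$ in block $Q$ and zero elsewhere. Then $|z|=1$ and $|B_tz|\le1$. By independence and (9),
$$
\mathbb E\,u_l^TB_tz=\phi_l\,\mathbb E|\Pi_t(s_Q,\bar\rho_Q)u_l|^2\ge c_1^3/4 .
$$
So $\theta$ depends only on $c_1$.

Now let $l$ be opposite to a selected $Q$. By (13) and $d_{L_t}\ge d_L$, the filter in $B_{tQ}$ has $\phi_l\le CL/\Lambda^2$. Proposition 2(b), together with (4), (10) and (12), gives
$$
\mathbb E|u_l^TB_{tQ}|^2\le C\Big(\frac{L^3}{\kappa\Lambda^4}+L_t^2\Big)\frac{m_Q}{g^2(s_Q,\sigma_l)}\le\frac{Ct^4m_Q}{g^2(s_Q,\sigma_l)} .
$$
If $\sigma_j\in\mathcal D_Q$, then $j$ is not opposite to $Q$, by (13). Moreover,
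$$
d_1(s_Q,\sigma_j)\le2\sqrt L\,C_1\rho_Q\le d_1(s_Q,\sigma_l).
$$
The triangle inequality and (4) then give $g_{jl}^2\le16g^2(s_Q,\sigma_l)$. The balls $\mathcal D_Q$ are disjoint, so
$$
\ell_t\le Ct^4\sum_{j\in J,\,l\notin J}g_{jl}^{-2}.
$$
For large $C_2$ we have $n\theta^T\le N^{-13}$. Rounding to a projector at most doubles the error. The event excluded in Step 2 contributes at most $nN^{-12}$. Proposition 3 therefore bounds the risk by $C\sum_{j\in J,\,l\notin J}g_{jl}^{-2}+N^{-10}$.

It remains to show that $x_{jl}=g_{jl}^{-2}$ is a flow. For $j\in J$ and $l\notin J$ we have $g_{jl}\ge g_j$. By (7), the row sums are at most $2c_2$.

For a column $l$, let $j\in J$ minimize $g_{jl}$. By (4) with $L=1$, every $j'\in J$ satisfies $g_{jj'}^2\le4(g_{jl}+g_{j'l})^2\le16g_{j'l}^2$. Also $g_j\le g_{j'l}$. So the column sum is at most $17c_2\le1$. ∎

**Proof of Corollary IV.2.** The gap bounds in the proof of Corollary II.3 show that $\Phi\le r\Psi$. They also bound the left side of (7) by $\Psi+r/\min_i\lambda_i$. Since $\Psi\ge1/(kN^2)$, Theorem IV.1 gives the upper bound.

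We have $\lambda-\lambda_i\ge\min_{i'}\lambda_{i'}$. The hypothesis therefore makes each minimum in Corollary II.3 equal to its first argument. The array with all nonzero $\sigma_{ij}=\gamma_i$ gives the lower bound. ∎

### B. Proof of propositions

**Proof of Proposition 1.** Take $U=I$, and write the rows of $Y$ as $y_m=x_m+z_m$ with $x_m=\sigma_mv_m$. Up to sign, the score for the rotation is
$$
\mathbb E\big[z_j^Tx_l-z_l^Tx_j\mid Y\big].
$$
Let $P^\perp$ project onto the orthogonal complement of all $q$ right singular vectors. Put
$$
\zeta=y_j^TP^\perp y_l=z_j^TP^\perp z_l,\qquad\vartheta=\mathbb E[\zeta\mid Y]/(p-q).
$$
We claim that $\mathbb E[z_j^Tx_l\mid Y]=\sigma_l^2\vartheta$. This is trivial if $\sigma_l=0$.

Otherwise, condition on $Y$ and on the other right singular vectors. Then $v_l$ has density proportional to $\exp(\sigma_ly_l^Tv)$ on a unit sphere of dimension $p-q$. On this sphere, the function $v\mapsto y_j^Tv$ has gradient $P^\perp y_j$ and Laplacian $-(p-q)y_j^Tv$. Integration by parts gives
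$$
(p-q)\,\mathbb E[y_j^Tv_l\mid Y]=\sigma_l\,\mathbb E[\zeta\mid Y].
$$
Since $y_j^Tv_l=z_j^Tv_l$, the claim follows. The same identity holds with $j$ and $l$ exchanged, so the score is $(\sigma_l^2-\sigma_j^2)\vartheta$.

Let $\xi=z_j^Tx_l+z_l^Tx_j+\zeta$ and $a=\sigma_j^2+\sigma_l^2+p-q$. Then $\mathbb E[\xi\mid Y]=a\vartheta$. The three terms of $\xi$ are uncorrelated, so $\mathbb E\xi^2=a$. Jensen's inequality gives $\mathbb E\vartheta^2\le1/a$. ∎

**Proof of Proposition 2.** We use two lemmas. The first compares a noisy resolvent with its noiseless version, with no restriction on the spectral norm of the noise.

**Lemma A.1.** *Let $D$ be a deterministic matrix. Let $Z$ be a complex-linear function of independent circular complex Gaussian variables, with $\mathbb E|x^*Zy|^2\le\nu^2|x|^2|y|^2$ for all $x,y$. Put*
$$
G=(H(D+Z)-\mathbf i\rho)^{-1},\qquad M=(H(D)-\mathbf i\rho)^{-1}.
$$
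*If $\rho\ge4\nu$ and $\varepsilon:=\nu\|M\|_F\le1/10$, then for all deterministic $x,y$,*
$$
\|(G-M)x\|_{L^2}\le4\varepsilon|Mx|,\qquad\operatorname{Var}(x^*Gy)\le\nu^2\rho^{-2}|y|^2\,\mathbb E|Gx|^2 .
$$

**Lemma A.2.** *Let $(s,\rho)$ be $L$-admissible. Let $D$ be the map (5) with $X_i$ in place of $\tilde Y_i$, and let $M=(H(D)-\mathbf i\rho)^{-1}$. Put $\delta_l=d_L(s,\sigma_l)$ and $h_l=((\delta_l\wedge\rho^+)+\rho)^{-2}$. Then*
$$
\|M\|_F^2\le C/L,\qquad|MEu_l|^2\le|MM^*Eu_l|\le Ch_l .
$$
*If $\delta_l\le\rho^+$, then also $|MEu_l|^2\ge ch_l$. The constants do not depend on $c_0$.*

*Symmetry.* Given $O=\sum_l\pm u_lu_l^T$, choose real orthogonal matrices $O_i$ that apply the same signs to the $v_{il}$. The map $\tilde Y_i\mapsto O\tilde Y_iO_i^T$ preserves the law of each copy. It conjugates $H(\mathcal T_m)$ by a block orthogonal matrix, so it sends $F_m$ to $OF_mO$.

Both $F$ and $BB^*$ are polynomials in the $F_m$. This proves (d), and it shows that $\mathbb EF_m=\sum_l\phi_{ml}u_lu_l^T$ for some numbers $\phi_{ml}$. Clearly $0\preceq F_m\preceq I$.

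*One filter.* The noise in (5) is complex-linear in the noise of the copy. Test it against an output vector $(x_0,(x_i))$ and an input vector $(u,(v_i))$, with $v_i=0$ for $i\notin\mathcal W$. The variance is at most
$$
2c_0L\sum_i\big(|x_0|^2|v_i|^2+|x_i|^2|u|^2\big).
$$
So we may take $\nu^2=2c_0L$. Lemma A.2 gives $\varepsilon\le C\sqrt{c_0}$, and $\rho_m^2\ge L$. Thus Lemma A.1 applies to every $G_m$ when $c_0$ is small.

Write $M_m$ and $h_{ml}$ for the objects of Lemma A.2 at radius $\rho_m$. The resolvents are normal, so $\phi_{ml}=\rho_m^2\,\mathbb E|G_mEu_l|^2$. The two lemmas give
$$
\mathbb E\|G_m\|_F^2\le\frac CL,\qquad\phi_{ml}\le1\wedge C\rho_m^2h_{ml},\qquad\phi_{ml}\ge c\quad\text{if }\delta_l\le\rho_m. \tag{14}
$$
The block-diagonal part of $G_m$ is $\mathbf i\rho_mG_mG_m^*$, so $F_m=-\mathbf i\rho_mE^*G_mE$. Let $A$ be independent of $F_m$, and apply the variance bound of Lemma A.1 to each of its columns. This gives
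$$
\mathbb E|u_l^TF_mA|^2\le\phi_{ml}^2\,\mathbb E|u_l^TA|^2+CLh_{ml}\,\mathbb E\|A\|_F^2. \tag{15}
$$

*Products of filters.* Put $w_l^{(m)}=((\delta_l\wedge\rho_{m+1})+\rho)^{-2}$. Then $h_{ml}\le w_l^{(m)}$ and $w_l^{(m_*)}=w_l$.

For $m\ge1$ we have $\phi_{ml}w_l^{(m-1)}\le Cw_l^{(m)}$. Indeed, if $\delta_l\le\rho_m$, the two weights are equal. Otherwise $w_l^{(m-1)}\le\rho_m^{-2}$, and (14) applies. Consequently
$$
h_{ml}\prod_{m'>m}\phi_{m'l}\le Cw_l. \tag{16}
$$
Iterate (15), using (16) and the fact that the $F_m$ are contractions. For $A$ independent of $F_m,\dots,F_{m_*}$, we obtain
$$
\mathbb E|u_l^TF_{m_*}\cdots F_mA|^2\le\Big(\prod_{m'\ge m}\phi_{m'l}\Big)^2\mathbb E|u_l^TA|^2+CLw_l\,\mathbb E\|A\|_F^2. \tag{17}
$$
By independence, $\phi_l=\prod_m\phi_{ml}$. So (17) with $m=0$ is (b). The bounds on $\phi_l$ in (a) follow from (14) and (16).

Next take $A=E^*G_m$, for which $\mathbb E|u_l^TA|^2\le Ch_{ml}$ and $\mathbb E\|A\|_F^2\le C/L$. Apply (17) with $m+1$ in place of $m$, use (16), and sum over $m$. This gives $\mathbb E|u_l^TB|^2\le Cw_l$. The matrix $F$ is the block $m=0$ of $B$ multiplied on the right by $-\mathbf i\rho E$, so (a) is complete.

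*The vector $z_l$.* Let $m$ be the smallest index with $\delta_l\le\rho_{m+1}$. Then $w_l/4\le h_{ml}\le w_l$, and $\phi_{m'l}\ge c$ for all $m'>m$. Let $z_l$ equal $z=M_m^*Eu_l$ in block $m$ and zero elsewhere. By Lemma A.2,
$$
cw_l\le u_l^TE^*M_mz=|z|^2\le Cw_l,\qquad|M_mz|\le Cw_l .
$$
Lemma A.1 gives $\|(G_m-M_m)z\|_{L^2}\le C\sqrt{c_0}\,w_l$. We fix $c_0$ small enough that this is at most $|z|^2/2$. Then $\|Bz_l\|_{L^2}\le\|G_mz\|_{L^2}\le Cw_l$. By independence,
$$
\operatorname{Re}\mathbb E\,u_l^TBz_l=\Big(\prod_{m'>m}\phi_{m'l}\Big)\operatorname{Re}\mathbb E\,u_l^TE^*G_mz\ge cw_l .
$$
This proves (c). ∎

**Proof of Proposition 3.** The ridge regression identity reads
$$
u_l^TR_tu_l=\min_\zeta\big\{|u_l-B_t\zeta|^2+|\zeta|^2\big\}.
$$
Take $\zeta=az$ with $a=c'/(2C'^2)$. This gives $\mathbb E\,u_l^TR_tu_l\le1-2ac'+2a^2C'^2=\theta$. Since $\mathbb ER_t$ is diagonal, $\mathbb ER_t^2\preceq\mathbb ER_t\preceq\theta I$.

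Let $A_t=R_t\cdots R_1$ and $A_0=I$. By independence and induction, $\mathbb EA_tA_t^*\preceq\theta^tI$. Also $B_tB_t^*A_t=A_{t-1}-A_t$. Summing this identity over $t$ gives
$$
\tilde P-P_J=\sum_{t=1}^T\Xi_tA_{t-1}-P_JA_T,\qquad\Xi_t=\sum_\pi(f_{t\pi}I-P_J)B_{t\pi}B_{t\pi}^*R_t .
$$
Since $\|B_t^*R_t\|\le1$,
$$
\mathbb E\|\Xi_t\|_F^2\le\sum_\pi\mathbb E\|(f_{t\pi}I-P_J)B_{t\pi}\|_F^2=\ell_t .
$$
The matrix $\Xi_t$ is independent of $A_{t-1}$, so $\mathbb E\|\Xi_tA_{t-1}\|_F^2\le\theta^{t-1}\ell_t$. Finally, $\mathbb E\|A_T\|_F^2\le n\theta^T$. Minkowski's inequality finishes the proof. ∎

### C. Proof of technical lemmas

**Proof of Lemma A.1.** Combining Gaussian integration by parts with the Poincaré inequality is a standard approach to linear pencils [19]. We also use the following inequality [20, Proposition 1.3.1]. If $f_\beta$ are smooth vector-valued functions of a standard Gaussian vector $\xi$, bounded together with their first derivatives, then
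$$
\mathbb E\Big|\sum_\beta(\xi_\beta f_\beta-\partial_\beta f_\beta)\Big|^2\le\sum_\beta\mathbb E|f_\beta|^2+\sum_{\beta,\gamma}\mathbb E|\partial_\gamma f_\beta|^2. \tag{18}
$$

Rescale so that $\nu=1$. Write $H(Z)=\sum_\beta\xi_\beta K_\beta$, with independent real standard Gaussian $\xi_\beta$ and Hermitian $K_\beta$. By circularity, any product of two entries of $Z$ has mean zero. Splitting $x$ and $y$ into their two blocks therefore gives
$$
\sum_\beta|x^*K_\beta y|^2\le|x|^2|y|^2,\qquad\text{and hence}\qquad\sum_\beta|AK_\beta y|^2\le\|A\|_F^2|y|^2 \tag{19}
$$
for every matrix $A$. We have $\partial_\beta G=-GK_\beta G$, the matrix $G$ is normal, and $\|G\|\le1/\rho$. The variance bound now follows from (19) and the Gaussian Poincaré inequality.

Let $S=\|G\|_F^2$. Again by circularity, $\sum_\beta K_\beta AK_\beta$ depends only on the two diagonal blocks of $A$. The block-diagonal part of $G$ is $\mathbf i\rho GG^*$. So (19) implies
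$$
\Big\|\sum_\beta K_\beta GK_\beta\Big\|=\rho\,\Big\|\sum_\beta K_\beta GG^*K_\beta\Big\|\le\rho S. \tag{20}
$$

Put $y=Mx$ and $f_\beta=GK_\beta y$. The resolvent identity gives $(G-M)x=-\sum_\beta\xi_\beta f_\beta$. By (19) and (20),
$$
\sum_\beta|f_\beta|^2\le S|y|^2,\qquad\sum_{\beta,\gamma}|\partial_\gamma f_\beta|^2\le S^2|y|^2,\qquad\Big|\sum_\beta\partial_\beta f_\beta\Big|\le S|y| .
$$
Thus (18) yields
$$
\|(G-M)x\|_{L^2}\le\big\{(\mathbb ES)^{1/2}+2(\mathbb ES^2)^{1/2}\big\}|Mx| .
$$

Next, $\partial_\beta S=-2\operatorname{Re}\operatorname{tr}(K_\beta GG^*G)$. The normal matrix $GG^*G$ has nuclear norm at most $S/\rho$. Expanding it in eigenvectors and using (19) gives $|\nabla S|\le2S/\rho\le S/2$. By the Poincaré inequality, $\mathbb ES^2\le\frac43(\mathbb ES)^2$. With $a=(\mathbb ES)^{1/2}$, we conclude that
$$
\|(G-M)x\|_{L^2}\le(a+3a^2)|Mx|. \tag{21}
$$

Summing the squares of (21) over an orthonormal basis, and using the triangle inequality, gives $a\le\varepsilon(1+a+3a^2)$. The same inequality holds with $Z$ replaced by $\tau Z$, for every $\tau\in[0,1]$. The corresponding $a(\tau)$ is continuous, and $a(0)=\varepsilon$. It never equals $2\varepsilon$, because $1+2\varepsilon+12\varepsilon^2<2$. Hence $a<2\varepsilon$, and $a+3a^2\le4\varepsilon$ in (21). ∎

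**Proof of Lemma A.2.** Expand $u$ along the $u_l$, and expand each $v_i$ along the $v_{il}$ and their orthogonal complement. Then $D^*D$ is block diagonal. On the complement belonging to $i\in\mathcal W$, it equals $b_i^2I$.

There is one further block $D_l^*D_l$ for each $l$. It acts on $(x,y)$ with $y=(y_i)_{i\in\mathcal W}$ and $x,y_i\in\mathbb C^{2^k}$. The image $e=D_l(x,y)$ has components
$$
e_0=\sum_{i\in\mathcal W}\Big(\sigma_{il}y_i-\frac{s_i^2}{b_i}\Gamma_ix\Big),\qquad e_i=\sigma_{il}x-b_i\Gamma_iy_i\ \ (i\in\mathcal W),\qquad e_i=\sigma_{il}x\ \ (i\notin\mathcal W).
$$
When $\sigma_{il}=0$, the components $y_i$ and $e_i$ are absent, and we set them to zero.

Put $a_i=b_i(\sigma_l)$. For $i\in\mathcal W$, let
$$
\alpha_i=\frac{\sigma_{il}^2-s_i^2}{b_i}=(a_i-b_i)\,\frac{a_i+b_i}{b_i},
$$
so that $|\alpha_i|\ge|a_i-b_i|$. Solving for $y_i$ gives
$$
y_i=\frac{\Gamma_i(\sigma_{il}x-e_i)}{b_i},\qquad\sum_{i\in\mathcal W}\alpha_i\Gamma_ix=e_0+\sum_{i\in\mathcal W}\frac{\sigma_{il}}{b_i}\Gamma_ie_i .
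$$
Define
$$
\omega=\max\Big(1,\max_{i\in\mathcal W}\frac{\sigma_{il}}{b_i}\Big),\qquad\beta_l=\min\{b_i:i\in\mathcal W,\ \sigma_{il}>0\}\ge\rho^+ .
$$
Since $(\sum_i\alpha_i\Gamma_i)^2=|\alpha|^2I$, we obtain
$$
|\alpha||x|\le C\omega|e|,\qquad|y_i|\le\omega|x|+|e|/\beta_l. \tag{22}
$$

Suppose first that $\omega\le2$. For $i\notin\mathcal W$ we have $|a_i-b_i|\le|\sigma_{il}-s_i|\le\sigma_{il}+\rho$ and $\sigma_{il}|x|=|e_i|$. Together with (22), this gives
$$
(\delta_l+\rho)|x|\le C(|e|+\rho|x|),\qquad|y|\le C(|x|+|e|/\beta_l).
$$
Suppose instead that $\omega>2$. The index attaining $\omega$ gives $|\alpha|\ge(\omega^2-1)\beta_l$. Then (22) yields $|x|+|y|\le C|e|/\beta_l$. In both cases,
$$
\big\|(D_l^*D_l+\rho^2)^{-1}\big\|\le C\big\{(\delta_l+\rho)^{-2}+\beta_l^{-2}\big\}. \tag{23}
$$
The right side is at most $Ch_l$, because $\beta_l\ge\rho^+>\rho$. The vector $Eu_l$ lies in block $l$, where $MM^*=M^*M$ equals $(D_l^*D_l+\rho^2)^{-1}$. This proves $|MEu_l|^2\le|MM^*Eu_l|\le Ch_l$.

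For the Frobenius norm, $b_i^2\ge Lp_i$ implies
$$
\sum_l\beta_l^{-2}\le\sum_{i\in\mathcal W}\frac{p_i}{b_i^2}\le\frac kL .
$$
Each block $D_l^*D_l$ has dimension at most $(k+1)2^k$. So (23) and admissibility give $\operatorname{tr}(D^*D+\rho^2)^{-1}\le C/L$. The number of rows of $D$ exceeds the number of columns by $2^k\sum_{i\notin\mathcal W}p_i\le C\rho^2/L$. Therefore
$$
\|M\|_F^2=2\operatorname{tr}(D^*D+\rho^2)^{-1}+\frac{2^k}{\rho^2}\sum_{i\notin\mathcal W}p_i\le\frac CL .
$$

Finally, suppose $\delta_l\le\rho^+$. Then $\sigma_{il}\le a_i\le2b_i$ for $i\in\mathcal W$, and $\sigma_{il}\le\delta_l+\rho$ for $i\notin\mathcal W$. Consider the vector $z$ in block $l$ with $x=\chi$ and $y_i=\sigma_{il}\Gamma_i\chi/b_i$. It satisfies $|z|\le C$, $e_i=0$ for $i\in\mathcal W$, and $|e_0|=|\alpha|\le3\delta_l$. Hence $z^*(D_l^*D_l+\rho^2)z\le C(\delta_l+\rho)^2$. By the Cauchy–Schwarz inequality,
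$$
1=|z^*Eu_l|^2\le C(\delta_l+\rho)^2\,|MEu_l|^2,
$$
which is the lower bound. ∎
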